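\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\logit}{logit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Bayesian link prediction attains the minimax regret\\ in stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior distributions in stochastic block models are known to contract at the minimax rate. This worst-case guarantee does not say whether they make the best use of the network at hand. In this article, we compare Bayesian link prediction with an oracle that knows the true matrix of edge probabilities up to a relabeling of the nodes. For $n$ nodes, $k\le\sqrt n$ communities and edge probabilities of order $\rho$, we show that multinomial-Dirichlet and truncated uniform priors match the total squared error of the oracle, with leading constant one and without knowledge of $k$, up to a regret of order
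$\rho\min\{k^2\log n\sqrt{n\log k},\,n\log k\}$.
No separation or balance of the communities is assumed. When $k$ exceeds a constant and the degrees grow polynomially, we prove that no estimator has worst-case regret of smaller order. The price of not knowing the parameters is therefore $\rho\sqrt n\log n$ even for bounded $k$, and it is negligible relative to the minimax rate if and only if $k=o\{(n/\log n)^{1/4}\}$. The upper bound rests on a dimension-free inequality between two arbitrary posteriors, and the lower bound on a discontinuous phase transition.
\end{abstract}

\section{Introduction}

The stochastic block model \cite{HLL} describes a network by dividing its $n$ nodes into $k$ communities and letting the probability of an edge depend only on the communities of its endpoints. It is often fitted by Bayesian methods. One of their main uses is link prediction, where the probability of each edge is assessed from the rest of the network by averaging over partitions \cite{GS}.

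The frequentist study of these methods was begun by Pati and Bhattacharya \cite{PB}. With a multinomial-Dirichlet prior on the labels and uniform priors on the block probabilities, they showed that the posterior contracts around the true matrix $\theta$ of edge probabilities at the rate $k^2\log(n/k)+n\log k$ in squared Frobenius norm. Up to a logarithm, this is the minimax rate $k^2+n\log k$ of \cite{GLZ}. The minimax theory was extended to sparse networks in \cite{GLMZ,KTV}. The Bayesian theory was developed further in \cite{GPB} and in \cite{GVZ}, where a different prior removes the logarithm and adapts to $k$.

These results compare the error of a procedure, up to a constant, with the error that is unavoidable for the hardest block model. A second literature studies the exact Bayes risk of a given block model whose parameters are known \cite{DKMZ,DAM,CKPZ,LM}. That risk can be far below the minimax risk, and it undergoes phase transitions. Knowledge of the parameters is unnecessary for exact recovery of the labels \cite{AS}. It is natural to ask whether a hierarchical prior performs as well as if the parameters were known, at every block model, and what the unavoidable loss is.

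This is the network version of the compound decision problem of Robbins \cite{Rob}. For a sequence of bounded normal means, the best permutation-equivariant rule can be matched up to a total regret that is polylogarithmic in $n$ \cite{JZ,GR,PW,HN}. Guarantees for hierarchical Bayes rules in sequence models are given in \cite{Dat,IK,CTHP}. Empirical Bayes methods for exchangeable arrays are proposed in \cite{WWB}, but we know of no published regret rate for block models. The arguments for sequences use the fact that the oracle nearly acts on each coordinate separately. In a network it does not, and its output can change abruptly with the parameters.

In this article, we determine the minimax regret up to constant factors. It is attained by the prior of \cite{PB}, restricted to the assumed range of the edge probabilities and supplemented by a prior on $k$. Counting parameters would suggest a regret of about $k^2$, which is negligible until $k$ is near $\sqrt n$. The actual regret is larger by a factor of about $\sqrt n$, and the oracle is out of reach already when $k$ is near $n^{1/4}$.

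Both bounds come from one identity, which expresses the regret as the rate at which a Kullback--Leibler divergence changes with the strength of the signal. It is a Bernoulli counterpart of the relations between information and estimation in \cite{GSV,Ver} and of the area theorem in \cite{MMRU}. The new step in the upper bound is to control this derivative at a single point, without averaging over signal strengths. For the lower bound, we construct block models in which the derivative is as large as that bound allows.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\norm{\cdot}_S$ for its restriction to a set $S$ of entries, $\norm{\cdot}_1$ for the entrywise $\ell_1$ norm and $\norm{\cdot}_{\rm op}$ for the operator norm. Kullback--Leibler divergence is denoted by $\KL$, its value for two Bernoulli laws by $\kl(a,b)$, and mutual information by $I(\cdot\,;\cdot)$. The positive constants $c,C$ may change between occurrences. They depend only on the fixed numbers $\delta,\alpha,\epsilon$ introduced below, as do the constants implicit in $\asymp$.

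Fix $\delta\in(0,1/2)$. For $\rho\in(0,1]$, let $J=[\delta\rho,(1-\delta)\rho]$. For $a,b\in J$,
\begin{align}\label{eq:basic}
\delta^2\rho\le a(1-a)\le\rho,\quad \kl(a,b)\ge\frac{(a-b)^2}{2\rho},\quad
\sqrt{ab}+\sqrt{(1-a)(1-b)}\le e^{-(a-b)^2/(8\rho)},
\end{align}
and the likelihood ratio between Bernoulli$(a)$ and Bernoulli$(b)$ is at most $1/\delta$.

Given $\theta\in J^N$, let $P_\theta$ be the law of independent variables $A_e\sim\mbox{Bernoulli}(\theta_e)$, and let $A_{-e}$ denote $A$ without its entry $e$. For any prior $\Pi$ on $J^N$, with $q_e=\bbE_\Pi(\theta_e\mid A_{-e})$, Bayes' formula gives
\[
\bbE_\Pi(\theta_e\mid A)-q_e=\var_\Pi(\theta_e\mid A_{-e})\,\frac{A_e-q_e}{q_e(1-q_e)}.
\]
Hence, if $A$ is drawn from any mixture of the laws $P_\theta$ with $\theta\in J^N$,
\begin{align}\label{eq:loo}
\bbE\{\bbE_\Pi(\theta_e\mid A)-q_e\}^2\le C\rho^{-1}\,\bbE\{\var_\Pi(\theta_e\mid A_{-e})^2\}.
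\end{align}
We also use the elementary fact that any two mass functions $P,M$ satisfy
\begin{align}\label{eq:lr}
P\{P(A)<e^{-t}M(A)\}\le e^{-t}.
\end{align}
Finally, let $\zeta$ be a vector of independent uniform signs. By \cite[Corollary 2.4]{RV}, there is an absolute constant $c$ such that, for every nonzero matrix $X$ and every vector $v$,
\begin{align}\label{eq:ball}
\bbP(\norm{X\zeta-v}<\norm{X}/2)\le2\exp(-c\norm{X}^2/\norm{X}_{\rm op}^2).
\end{align}

\section{Stochastic Block models}\label{sec:sbm}

As in \cite{PB}, networks are directed and may have self-loops, so there are $N=n^2$ entries $e=(i,j)$. For labels $z\in\{1,\dots,k\}^n$ and a $k\times k$ matrix $Q$, put $\theta^{z,Q}_{ij}=Q_{z_iz_j}$. The adjacency matrix $A$ has law $P_\theta$, with $\theta$ in
\[
\Theta_k(\rho)=\big\{\theta^{z,Q}:z\in\{1,\dots,k\}^n,\ Q\in J^{k\times k}\big\}.
\]
Communities may be arbitrarily small, empty or similar to each other. The case $\rho=1$ corresponds to the assumption in \cite{PB}, and $\rho\asymp1/n$ gives bounded expected degrees.

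Fix $\alpha>0$. Let $\Pi$ be the prior on $\theta=\theta^{z,Q}$ given by
\begin{align}
&l\sim w,\qquad w(l)\propto n^{-l^2},\quad l=1,\dots,n,\label{eq:p1}\\
&\pi\mid l\sim\mbox{Dirichlet}(\alpha,\dots,\alpha),\qquad z_i\mid\pi\stackrel{\rm ind}{\sim}\pi,\label{eq:p2}\\
&Q_{rs}\mid l\stackrel{\rm ind}{\sim}U(J),\qquad r,s=1,\dots,l,\label{eq:p3}
\end{align}
with $Q$ and $z$ independent given $l$. If $k$ is known, all results also hold with $l=k$ in place of \eqref{eq:p1}. Let $M=\int P_\theta\,d\Pi(\theta)$ be the marginal law of $A$.

For the rest of this section, fix $2\le k\le n$ and $\theta^0=\theta^{z^0,Q^0}\in\Theta_k(\rho)$. Let $G$ be the law of $\theta^0$ after a uniformly random relabeling of the nodes, and let $P=\int P_\theta\,dG(\theta)$. The first lemma shows that no clustering term $n\log k$ arises when $M$ is compared with $P$.

\begin{lemma}\label{lem:dom}
We have $P(A)\le e^DM(A)$ for every $A$, where $D=Ck^2\log n$.
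\end{lemma}
\begin{proof}
Let $n_1,\dots,n_k$ be the community sizes of $z^0$. Given $l=k$, the prior probability of these sizes is
\[
\prod_{r=1}^k\prod_{t=1}^{n_r}\frac{\alpha+t-1}{t}\Big/\prod_{t=1}^n\frac{k\alpha+t-1}{t}
\ \ge\ \min(1,\alpha/n)^ke^{-k\alpha(1+\log n)}.
\]
Given the sizes, $z$ is a uniform rearrangement of $z^0$. With probability at least $(\delta/n^2)^{k^2}$, all entries of $Q$ lie within $\delta\rho/n^2$ of those of $Q^0$. In that case
\[
P_{\theta^{z,Q}}(A)\ge(1-n^{-2})^{n^2}P_{\theta^{z,Q^0}}(A)\ge P_{\theta^{z,Q^0}}(A)/4 .
\]
Since $w(k)\ge n^{-k^2}$, the claim follows.
\end{proof}

The next lemma is a version in expectation of the contraction theorem of \cite{PB}. We include a short proof based on the square-root device of \cite{Wal}.

\begin{lemma}\label{lem:contr}
If $A\sim P_{\theta^0}$ and $\theta'\sim\Pi(\cdot\mid A)$, then $\bbE\norm{\theta'-\theta^0}^2\le C\rho(n\log k+k^2\log n)$.
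\end{lemma}
\begin{proof}
Let $(l,z,Q)$ be the posterior draw. Round each entry of $Q$, with error at most $\delta\rho/n^2$, to a fixed grid of at most $2n^2/\delta$ points of $J$. Call the result $\bar Q$ and put $\bar\theta=\theta^{z,\bar Q}$. Then $P_{\theta'}\le eP_{\bar\theta}$ and $\norm{\theta'-\bar\theta}^2\le\rho$. For each $l$ there are at most $e^{h_l}$ pairs $(z,\bar Q)$, where $h_l=n\log l+l^2\log(2n^2/\delta)$.

Lemma \ref{lem:dom} gives $M\ge e^{-D}k^{-n}P_{\theta^0}$. A probability is at most its square root, so each triple $(l,z,\bar Q)$ has posterior probability at most $\{e^{1+D}k^nP_{\bar\theta}(A)/P_{\theta^0}(A)\}^{1/2}$. Summing over triples and using the last inequality in \eqref{eq:basic},
\[
\bbE\exp\{\norm{\bar\theta-\theta^0}^2/(8\rho)-h_l-l\}\le(e^{1+D}k^n)^{1/2}.
\]
By Jensen's inequality, it remains to bound $\bbE(h_l+l)$.

The posterior of $l$ is invariant under relabeling, so we may take $A\sim P$. Lemma \ref{lem:dom} yields $\bbE n^{l^2/2}\le e^D\sum_lw(l)n^{l^2/2}\le2ne^D$. Jensen's inequality now gives $\bbE l^2\le Ck^2$ and $\bbE\log l\le C\log k$.
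\end{proof}

\section{Regret rates in Stochastic Block Models}\label{sec:main}

The risk of an estimator is $R(\hat\theta,\theta)=\bbE_\theta\norm{\hat\theta-\theta}^2$. We call $\hat\theta$ a \emph{link predictor} if each $\hat\theta_e$ is a function of $A_{-e}$. We call it \emph{equivariant} if relabeling the nodes of $A$ relabels $\hat\theta$ in the same way. Our benchmark is
\[
R^*(\theta)=\inf\{R(\hat\theta,\theta):\hat\theta\mbox{ is an equivariant link predictor}\}.
\]
The infimum is taken separately for each $\theta$. The oracle may thus use the number of communities, their exact sizes and the matrix $Q$. Let $R^\circ(\theta)\le R^*(\theta)$ be the corresponding infimum over all equivariant estimators.

With $G$ as in Section \ref{sec:sbm}, the risk at $\theta^0$ of an equivariant rule equals its Bayes risk under $G$. Therefore $R^*(\theta^0)$ is attained by $p_e=\bbE_G(\theta_e\mid A_{-e})$, and every equivariant link predictor satisfies
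\begin{align}\label{eq:pyth}
R(\hat\theta,\theta^0)-R^*(\theta^0)=\bbE_{A\sim P}\norm{\hat\theta-p}^2.
\end{align}
The same identity holds for equivariant estimators, with $R^\circ$ and $\bbE_G(\theta\mid A)$ in place of $R^*$ and $p$.

We now state the main results. Put
\[
r_{n,k}=\min\big\{k^2\log n\,\sqrt{n\log k},\ n\log k\big\}.
\]

\begin{theorem}\label{thm:upper}
Let $q_e=\bbE_\Pi(\theta_e\mid A_{-e})$ be the posterior predictive probability of the edge $e$ under \eqref{eq:p1}--\eqref{eq:p3}. There is $C=C(\delta,\alpha)$ such that, for all $2\le k\le n$, $\rho\in(0,1]$ and $\theta^0\in\Theta_k(\rho)$,
\[
R(q,\theta^0)\le R^*(\theta^0)+C\rho\,(r_{n,k}+k^2\log n).
\]
If $\rho\le n^{-1/2}$, the posterior mean $\bbE_\Pi(\theta\mid A)$ satisfies the same inequality with $R^\circ$ in place of $R^*$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1)$ there are $k_0$ and $c>0$, depending only on $\delta$ and $\epsilon$, with the following property. If $k_0\le k\le n$ and $n\rho\ge n^\epsilon$, then every estimator $\hat\theta$, whether or not it is a link predictor, satisfies
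\[
\sup_{\theta\in\Theta_k(\rho)}\{R(\hat\theta,\theta)-R^*(\theta)\}\ge c\rho\,r_{n,k}.
\]
\end{theorem}

Since $k^2\log n\le Cr_{n,k}$ for $k\le\sqrt n$, the two bounds match in that range.

\begin{corollary}
If $k_0\le k\le\sqrt n$ and $n\rho\ge n^\epsilon$, then
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta_k(\rho)}\{R(\hat\theta,\theta)-R^*(\theta)\}
\asymp\rho\min\big\{k^2\log n\sqrt{n\log k},\ n\log k\big\},
\]
and the Bayesian link predictor attains this order simultaneously for all such $k$. The minimax regret is $o(\rho n\log k)$ if and only if $k=o\{(n/\log n)^{1/4}\}$.
\end{corollary}

The rate has the following informal explanation. Near a discontinuous phase transition, the log evidence for the true partition fluctuates on the scale $\sqrt{n\log k}$. Not knowing $Q$ lowers it by about $k^2\log n$. With probability comparable to the ratio of these numbers, the oracle finds the communities and the statistician does not. The loss in that event is of order $\rho n\log k$.

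\begin{rem}
Suppose the labels are drawn independently from a distribution $\pi^0$. The Bayes rule that knows $(\pi^0,Q^0)$ is equivariant, so averaging Theorem \ref{thm:upper} over the labels bounds the excess risk over that rule. For example, take $k$ fixed and $\rho\asymp1/n$, so that the total squared error is on the scale of a constant. The posterior mean is then within $O(n^{-1/2}\log n)$ of the minimum mean squared error with known parameters. This holds uniformly in the parameters, including at every phase transition.
\end{rem}

\begin{rem}
In dense networks, the benchmark $R^\circ$ cannot be approached, which is why we use $R^*$. Let $\rho=1$ and $k\ge4$. Choose $r=\lfloor\log_2(k/2)\rfloor$ special nodes at random, and fix $a\ne a'$ and $b>0$ with $a\pm b,a'\in J$. Under one prior, the special rows of $\theta$ equal $a$ and the others equal $a'$. Under a second prior, the entries from special to ordinary nodes are instead $a\pm b$, with independent uniform signs.

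Both priors are exchangeable, are supported on $\Theta_k(1)$ and give the same law of $A$. For large $n$, the out-degrees identify the special nodes. The two posterior means then differ by about $b^2|A_e-a|/\{a(1-a)\}$ on $r(n-r)$ entries. Every estimator therefore has regret at least $cn\log k$ against $R^\circ$ at some $\theta$.
\end{rem}

\subsection{Comparison of two posteriors}

In this subsection, $G$ and $\Pi$ are arbitrary priors on $J^N$, with marginal laws $P$ and $M$. Put
\[
p_e=\bbE_G(\theta_e\mid A_{-e}),\qquad q_e=\bbE_\Pi(\theta_e\mid A_{-e}),\qquad f=\log(P/M).
\]
Unmarked expectations refer to $\theta\sim G$, $A\sim P_\theta$ and $\theta'\sim\Pi(\cdot\mid A)$. Let $S$ be a set of entries, and let $b_e\in J$, $e\in S$, be functions of $A_{S^c}$. Define
\[
T(\theta,A)=\sum_{e\in S}\frac{(\theta_e-b_e)(A_e-\theta_e)}{\theta_e(1-\theta_e)},\qquad
\Psi(G,\Pi)=\bbE\{f(A)T(\theta,A)\}-\bbE\,T(\theta',A).
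\]

\begin{lemma}\label{lem:id}
We have
\[
(2\rho)^{-1}\bbE\norm{p-q}_S^2\le\Psi(G,\Pi)\le C\rho^{-1}\bbE\norm{p-q}_S^2.
\]
Suppose further that $b$ is nonrandom. For $s\in(0,1]$, let $G_s,\Pi_s$ be the images of $G,\Pi$ under the map $\theta_e\mapsto b_e+s(\theta_e-b_e)$, $e\in S$, and let $P_s,M_s$ be their marginal laws. Then
\[
s\frac{d}{ds}\KL(P_s\Vert M_s)=\Psi(G_s,\Pi_s).
\]
\end{lemma}
\begin{proof}
For a function $\phi$ of $A$, let $\nabla_e\phi$ be its value at $A_e=1$ minus its value at $A_e=0$. Given $\theta$ and $A_{-e}$, the mean of $\phi(A)(A_e-\theta_e)/\{\theta_e(1-\theta_e)\}$ is $\nabla_e\phi$. Since $p_e=P(A_e=1\mid A_{-e})$ and $q_e=M(A_e=1\mid A_{-e})$,
\[
\nabla_ef=\logit p_e-\logit q_e,\qquad
\nabla_e\exp(f)=\frac{P(A_{-e})}{M(A_{-e})}\,\frac{p_e-q_e}{q_e(1-q_e)}.
\]
The pair $(\theta',A)$ has density $\exp\{f(A)\}$ with respect to the joint law of parameter and data under $\Pi$. Applying the first formula under $G$ and the second under $\Pi$, we obtain $\Psi=\sum_{e\in S}\bbE\,\psi(p_e,q_e,b_e)$, where
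\[
\psi(p,q,b)=(p-b)(\logit p-\logit q)-(q-b)\frac{p-q}{q(1-q)}.
\]

Now $\psi$ is the derivative at $s=1$ of the convex function $s\mapsto\kl\{b+s(p-b),b+s(q-b)\}$, which vanishes at $s=0$. Hence $\psi\ge\kl(p,q)\ge(p-q)^2/(2\rho)$. For the upper bound, write
\[
\psi=(p-q)(\logit p-\logit q)+(q-b)\Big\{\logit p-\logit q-\frac{p-q}{q(1-q)}\Big\}
\]
and use $|\logit'|\le C/\rho$ and $|\logit''|\le C/\rho^2$ on $J$.

For the last assertion, let $\theta^s$ be the image of $\theta$. Then $s\,\partial_s\log P_{\theta^s}(A)=T(\theta^s,A)$, and $s\,\partial_s\log M_s(A)$ is the posterior mean of $T$ under $\Pi_s$. Differentiating the finite sum $\sum_AP_s\log(P_s/M_s)$ gives the formula.
\end{proof}

\begin{lemma}\label{lem:main}
Assume $P\le e^DM$ with $D\ge1$, and let $H=1+I(\theta;A)+\rho^{-1}\bbE\norm{\theta'-\theta}^2$. Then
\[
\bbE\norm{p-q}^2\le C\rho\min(D\sqrt H,H),
\]
where $C$ depends only on $\delta$.
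\end{lemma}
\begin{proof}
As measures, $\Pi(\cdot\mid A_{-e})\le\delta^{-1}\Pi(\cdot\mid A)$. Therefore
\begin{align}\label{eq:crude}
\bbE\norm{q-\theta}^2+\sum_e\bbE\var_\Pi(\theta_e\mid A_{-e})\le\delta^{-1}\bbE\norm{\theta'-\theta}^2\le C\rho H.
\end{align}
Since $\bbE\norm{q-\theta}^2=\bbE\norm{q-p}^2+\bbE\norm{p-\theta}^2$, this proves the bound $C\rho H$.

For the other bound, we center $T$ using half of the data. Let $e_1,\dots,e_N$ be an independent uniform ordering of the entries. Put $u=\lfloor N/2\rfloor$, $S=\{e_{u+1},\dots,e_N\}$ and $b_e=\bbE_G(\theta_e\mid A_{S^c})$. Expectations now include the ordering. The numbers $v_t=\bbE\var_G(\theta_{e_t}\mid A_{e_1},\dots,A_{e_{t-1}})$ are nonincreasing in $t$. By the chain rule and \eqref{eq:basic}, $\sum_tv_t\le2\rho I(\theta;A)$. Thus
\[
\bbE\norm{\theta-b}_S^2=(N-u)v_{u+1}\le(u+1)v_{u+1}\le2\rho I(\theta;A).
\]
Let $V(\theta)=\sum_{e\in S}(\theta_e-b_e)^2/\{\theta_e(1-\theta_e)\}$. It follows that $\bbE V(\theta)\le CH$ and $\bbE V(\theta')\le CH$.

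Given $\theta$, $S$ and $A_{S^c}$, the summands of $T(\theta,A)$ are independent, centered and bounded by $\delta^{-2}$, with total variance $V(\theta)$. Moreover $\bbE f^2\le D^2+2$, by $f\le D$ and \eqref{eq:lr}. The Cauchy--Schwarz inequality gives
\[
\bbE\{f(A)T(\theta,A)\}\le CD\sqrt H.
\]

For $0<t\le\delta^2$, the same description of the summands shows that $\exp(-tT-t^2V)$ has mean at most one under the joint law defined by $\Pi$. The pair $(\theta',A)$ has density at most $e^D$ with respect to that law. By Jensen's inequality,
\[
-\bbE\,T(\theta',A)\le D/t+t\,\bbE V(\theta').
\]
With $t=\delta^2/\sqrt H$, the right side is at most $CD\sqrt H$.

We have shown that the average of $\Psi$ over the ordering is at most $CD\sqrt H$. Each entry lies in $S$ with probability at least $1/2$, so Lemma \ref{lem:id} completes the proof.
\end{proof}

\subsection{Geometry of a least favorable family}\label{sec:geom}

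The family used for Theorem \ref{thm:lower} has a large \emph{core}, whose communities are at the threshold of recovery, and a small set of \emph{anchors}. The unknown parameters govern the edges among the anchors. They can be learned once the anchors have been classified through their edges to the core.

Throughout this subsection, assume that $k$ is large and
\begin{align}\label{eq:range}
n\rho\ge n^\epsilon,\qquad k^2\log n\le\sqrt{n\log k}.
\end{align}
In particular $k\le n^{1/4}$. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly over $n$ and $\rho$ satisfying \eqref{eq:range}.

Let $\eta=\epsilon/20$, let $\kappa$ be the largest power of two not exceeding $k^\eta$, and put
\[
d=2\lfloor k/4\rfloor,\qquad h=\lfloor n^{1/2-\eta}\rfloor,\qquad g=\lfloor n^{\eta/2}\rfloor .
\]
Fix a division of the nodes into three groups: $dh$ anchors, $m$ core nodes with $m$ a multiple of $\kappa$, and fewer than $\kappa$ leftover nodes. Then $m\ge n/2$. A \emph{balanced labeling} $z$ divides the core into $\kappa$ classes of equal size and the anchors into $d$ classes of size $h$. The leftover nodes form one further class. Define $\gamma=1/800$ and
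\[
H=m\log\kappa,\qquad D=(d^2/4)\log g,\qquad\Delta=3d^2+2\kappa^2\log(n+1).
\]
Then
\begin{align}\label{eq:scales}
H\asymp n\log k,\qquad D\asymp k^2\log n,\qquad\sqrt n+D\le C\sqrt H,\qquad\log n\le\Delta=o(D).
\end{align}

Call a $\kappa\times\kappa$ matrix $X$ \emph{informative} if its row sums vanish, $\norm X_{\rm op}\le1$ and $\norm X^2\ge\gamma\kappa/12$. The first lemma supplies the connection profiles of the anchor classes.

\begin{lemma}\label{lem:prof}
There are $u_1,\dots,u_d\in[-1,1]^\kappa$, each with coordinate sum zero, such that for every informative $X$, all but at most $d/4$ indices $a$ are \emph{isolated}, meaning that $\norm{X(u_a-u_{a'})}\ge1$ for all $a'\ne a$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\dots,\zeta_d$ be independent uniform sign vectors. Obtain $u_a$ from $\zeta_a/2$ by subtracting the average of its coordinates. Fix an informative $X$, so that $Xu_a=X\zeta_a/2$. Call two distinct indices close if $\norm{X(u_a-u_{a'})}\le3$. By \eqref{eq:ball}, this has probability at most $2e^{-c\kappa}$ given $u_{a'}$.

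If more than $d/4$ indices have a close partner, then at least $d/8$ have an earlier one or at least $d/8$ have a later one. Revealing the vectors in increasing or decreasing order bounds the probability of this by $2^{d+1}(2de^{-c\kappa})^{d/8}\le e^{-c'\kappa d}$, since $\log d=o(\kappa)$.

The informative matrices contain a $\kappa^{-1/2}$-net in operator norm of size at most $(3\sqrt\kappa)^{\kappa^2}=e^{o(\kappa d)}$. So some choice of vectors works for the whole net. Passing from the net to an arbitrary informative matrix changes each distance by at most $2$.
\end{proof}

Let $\Sigma=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, and let $\Lambda$ be the Kronecker product of a Hadamard matrix of order $\kappa/2$ with $\Sigma$. It has entries $\pm1$, and $\norm\Lambda_{\rm op}^2=2\kappa$. Let $\mathcal B$ be the set of matrices $B^0\otimes\Sigma$, where $B^0$ is $(d/2)\times(d/2)$ with entries in $\{1/g,2/g,\dots,1\}$. Thus $\log|\mathcal B|=D$. All row and column sums of $\Lambda$ and of each $B\in\mathcal B$ vanish.

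Put $\bar\lambda=\sqrt{6H}/m$, $\mu=(n^\eta/m)^{1/2}$ and $\beta=n^\eta/h$. Given $B\in\mathcal B$, $\lambda\in[0,\bar\lambda]$ and a balanced labeling $z$, define the signal
\[
x_{ij}=\begin{cases}
\lambda\Lambda_{z_iz_j}&i,j\mbox{ in the core},\\
\mu\,u_{z_i}(z_j)&i\mbox{ an anchor, }j\mbox{ in the core},\\
\beta B_{z_iz_j}&i,j\mbox{ anchors},\\
0&\mbox{otherwise}.
\end{cases}
\]
Let $\xi_e$ equal $\bar\lambda,\mu,\beta,0$ in these four cases. Then $|x_e|\le\xi_e$ and
\begin{align}\label{eq:xi}
\max_e\xi_e^2\le Cn^{4\eta-1}=o(\rho),\qquad\sum_e\xi_e^2\le7H,\qquad\sum_e\xi_e^4=o(\sqrt n).
\end{align}

Assign three distinct constants in $(\delta,1-\delta)$ to the three groups, and let $b_{ij}$ be $\rho$ times the constant of the group of $i$. Set
\[
\theta_e=b_e+x_e\sqrt{b_e(1-b_e)},\qquad\sigma_e=\frac{A_e-b_e}{\sqrt{b_e(1-b_e)}}.
\]
Then $\theta\in\Theta_k(\rho)$, by \eqref{eq:xi} and $\kappa+d+1\le k$. Writing $\bbE_x$ for expectation under $P_\theta$, we have $\bbE_x\sigma_e=x_e$, $\bbE_x\sigma_e^2\le C$ and $|\sigma_e|\le C/\sqrt\rho$. The likelihood ratio of a signal $x'$ against $P_b$ is
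\begin{align}\label{eq:L}
L(x')=\prod_e(1+x'_e\sigma_e),\qquad\mbox{and}\qquad\bbE_xL(x')\le\exp\Big(\sum_ex_ex'_e\Big).
\end{align}

From now on, $S$ is the set of entries with both endpoints in the core. The \emph{overlap} of two signals is $\omega=\sum_{e\in S}x_ex'_e$, so that $|\omega|\le6H$. Let $\Gamma_{rr'}$ be the fraction of core nodes with $(z_i,z_i')=(r,r')$, and put $W_{rr'}=\Gamma_{rr'}-\kappa^{-2}$.

The next lemma shows that signals of small overlap contribute little to the marginal likelihood. It is a restricted second moment bound over contingency tables, in the manner of \cite{AN,BMNN}.

\begin{lemma}\label{lem:gap}
Let $x$ and $x'$ correspond to $(B,\lambda,z)$ and $(B',\lambda',z')$, and let $\bbE'$ denote the average over balanced labelings $z'$.
\begin{enumerate}
\item[(i)] If $\omega>\gamma H$, then $\kappa W^\top$ is informative.
\item[(ii)] For all $t\ge0$,
\[
\bbE_x\bbE'\{L(x')\ind(\omega\le\gamma H)\}\le e^\Delta,\qquad
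\bbE_x\bbE'\{L(x')\ind(\omega\le-t)\}\le e^{\Delta-t}.
\]
These bounds remain valid if the entries from any fixed set of anchors to the core are omitted from $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The row and column sums of $\Lambda$ vanish. Viewing $W$ as a vector, we therefore have $\omega=\lambda\lambda'm^2\langle W,(\Lambda\otimes\Lambda)W\rangle$. Hence $\omega\le12H\kappa\norm W^2$. Since $\kappa\Gamma$ is doubly stochastic, $\kappa W$ has zero row and column sums and operator norm at most one. This proves (i).

For (ii), let $K$ be the divergence of $\Gamma$ from the uniform table. Thus $K=\kappa^{-2}\sum_{r,r'}\varphi(\kappa^2\Gamma_{rr'})$, where $\varphi(y)=y\log y-y+1$. Write $W=W_1+W_2$, where $W_1$ retains the cells with $\kappa^2\Gamma_{rr'}>\sqrt\kappa$. For $y>\sqrt\kappa$ we have $\varphi(y)\ge(y/4)\log\kappa$, and for $y\le\sqrt\kappa$ we have $\varphi(y)\ge(y-1)^2/(2\sqrt\kappa)$. The entries of $W_1$ lie in $[0,1/\kappa]$. Therefore
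\[
\norm{W_1}_1\le4K/\log\kappa,\qquad\norm{W_1}^2\le K/\kappa,\qquad\norm{W_2}^2\le2\kappa^{-3/2}K.
\]
Bound the term of the quadratic form that involves only $W_1$ by $\norm{W_1}_1^2$. For the other terms, use $\norm{\Lambda\otimes\Lambda}_{\rm op}=2\kappa$. This gives
\[
|\omega|\le6m\log\kappa\,\{16(K/\log\kappa)^2+10\kappa^{-1/4}K\}.
\]
If $K\le2\gamma\log\kappa$, the right side is at most $mK(192\gamma+60\kappa^{-1/4}\log\kappa)\le mK/2$. Otherwise $\gamma H\le mK/2$. In both cases,
\begin{align}\label{eq:g1}
\min(|\omega|,\gamma H)\le mK/2.
\end{align}

The profiles have sum zero, so Pinsker's inequality gives
\begin{align}\label{eq:g2}
\sum_{i\ {\rm anchor}}\Big|\sum_{j\ {\rm core}}x_{ij}x'_{ij}\Big|\le dh\mu^2m\norm W_1\le d\sqrt{2nK}\le mK/2+2d^2.
\end{align}
Let $\tilde K$ be the analogue of $K$ for the anchor labels. In the same way,
\begin{align}\label{eq:g3}
\sum_{i,j\ {\rm anchors}}x_{ij}x'_{ij}\le2\beta^2(dh)^2\tilde K=\tau\,dh\tilde K,\qquad\tau=2dn^{2\eta}/h\le2n^{-1/10}.
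\end{align}

If the core labels $z'_i$ were independent and uniform, a given table would have probability at most $e^{-mK}$, by the method of types applied to each row. The labels would be balanced with probability at least $(m+1)^{-\kappa}$. There are at most $(m+1)^{\kappa^2}$ tables. Hence $\bbE'e^{mK}\le(n+1)^{2\kappa^2}$.

Likewise $\bbE'e^{dh\tilde K}\le(n+1)^{2d^2}$, so $\bbE'e^{\tau dh\tilde K}\le e^{d^2}$ by Jensen's inequality. As $K$ and $\tilde K$ are independent,
\[
\bbE'\exp(mK+2d^2+\tau dh\tilde K)\le e^\Delta.
\]
Together with \eqref{eq:L}--\eqref{eq:g3}, this proves both bounds in (ii). The absolute values in \eqref{eq:g2} allow any anchors to be omitted from that sum.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:main} to the priors $G$ and $\Pi$ of Section \ref{sec:sbm}. Lemma \ref{lem:dom} allows $D=Ck^2\log n$. The support of $G$ has at most $k^n$ points, so $I(\theta;A)\le n\log k$. Lemma \ref{lem:contr} then gives $H\le C(n\log k+D)$. Treating the cases $D\le n\log k$ and $D>n\log k$ separately, we find
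\[
\bbE\norm{p-q}^2\le C\rho\min(D\sqrt H,H)\le C\rho\,(r_{n,k}+k^2\log n).
\]
Since $q$ is equivariant, the first assertion follows from \eqref{eq:pyth}.

For the second assertion, note that every posterior variance is at most $\rho^2$. By \eqref{eq:crude}, both $\sum_e\bbE\var_\Pi(\theta_e\mid A_{-e})$ and $\sum_e\bbE\var_G(\theta_e\mid A_{-e})=\bbE\norm{p-\theta}^2$ are at most $C\rho H$. Applying \eqref{eq:loo} to both priors gives
\[
\bbE\norm{\bbE_\Pi(\theta\mid A)-\bbE_G(\theta\mid A)}^2\le3\bbE\norm{p-q}^2+C\rho^2H.
\]
If $\rho\le n^{-1/2}$, then $\rho H\le C(r_{n,k}+k^2\log n)$. The analogue of \eqref{eq:pyth} for $R^\circ$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat large $k$ satisfying \eqref{eq:range}. Indeed, for large $n$ the largest such $k$ exceeds $n^{1/5}$ and has $r_{n,k}\asymp n\log n$, and the sets $\Theta_k(\rho)$ increase with $k$.

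We use the notation of Section \ref{sec:geom}. Let $B$ be uniform on $\mathcal B$, and let $z$ be an independent uniform balanced labeling. We shall show that $I(B;A)$ increases by $cD$ when the core signal changes by a relative amount $C/\sqrt H$.

\medskip\noindent\emph{Step 1: locating the transition.}
For given $B$ and $\lambda$, let $P_{B,\lambda}$ be the law of $A$ after averaging over $z$. Put $Z_B=P_{B,\lambda}(A)/P_b(A)$ and $F_B(\lambda)=\KL(P_{B,\lambda}\Vert P_b)$. By symmetry, $\bbE_x\log Z_B=F_B(\lambda)$ for every $z$.

As a function of $A_e$, the ratio $Z_B$ is proportional to $1+\bar x_e\sigma_e$ for some $|\bar x_e|\le\xi_e$. Flipping $A_e$ therefore changes $\log Z_B$ by at most $C\xi_e/\sqrt\rho$. The Efron--Stein inequality and \eqref{eq:xi} give
\begin{align}\label{eq:var}
\var_x(\log Z_B)\le CH.
\end{align}

At $\lambda=0$ all overlaps vanish, so $F_B(0)\le\Delta$ by Lemma \ref{lem:gap} and Jensen's inequality. By \eqref{eq:xi}, $\kl(\theta_e,b_e)\ge x_e^2/3$. Hence, for fixed $B$ and $\lambda=\bar\lambda$,
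\[
F_B(\bar\lambda)=\bbE\KL(P_\theta\Vert P_b)-I(z;A)\ge2H-m\log\kappa-dh\log d\ge H/2.
\]
Let $C_1$ be a large constant. By continuity, for large $k$ there is $\lambda_B\in(0,\bar\lambda)$ with $F_B(\lambda_B)=C_1\sqrt H$. In view of \eqref{eq:scales}, \eqref{eq:var} and Chebyshev's inequality, we can fix $C_1$ so that, at $\lambda=\lambda_B$,
\begin{align}\label{eq:big}
\bbP(\log Z_B\ge\sqrt n+D+3\Delta)\ge0.9.
\end{align}

For $s\in(0,1]$, let \emph{model $s$} be the joint law of $(B,z,A)$ with $\lambda=s\lambda_B$. In this model, write
\[
F(s)=\bbE F_B(s\lambda_B),\qquad\mathcal I(s)=I(B;A),\qquad\bar Z=|\mathcal B|^{-1}\sum_{B'}Z_{B'},
\]
and put $p^B_e=\bbE(\theta_e\mid B,A_{-e})$ and $\bar p_e=\bbE(\theta_e\mid A_{-e})$. Apply Lemma \ref{lem:id} with $G$ equal to the law of $\theta$ given $B$. As second prior, take first the point mass at $b$ and then the unconditional law of $\theta$. Averaging over $B$ gives
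\begin{align}\label{eq:der}
sF'(s)\ge(2\rho)^{-1}\bbE\norm{p^B-b}_S^2,\qquad s\mathcal I'(s)\le C\rho^{-1}\bbE\norm{p^B-\bar p}^2.
\end{align}

\medskip\noindent\emph{Step 2: just below the transition, little is learned about $B$.}
Let $C_2$ be another large constant. For large $k$ we have $C_2/\sqrt H\le1/2$. Since $F\ge0$ and $F(1)=C_1\sqrt H$, there is $s_0\in(1-C_2/\sqrt H,1)$ with $F'(s_0)\le C_1H/C_2$.

Work in model $s_0$. Draw $x'$ from the posterior of the signal given $(B,A)$, and let $\omega$ be its overlap with $x$. By \eqref{eq:loo}, \eqref{eq:xi} and \eqref{eq:der},
\[
\bbE\omega=\bbE\norm{\bbE(x\mid B,A)}_S^2\le C\rho^{-1}\bbE\norm{p^B-b}_S^2+C\sum_e\xi_e^4\le\{CC_1/C_2+o(1)\}H.
\]
The posterior of $z'$ has density $L(x')/Z_B$ with respect to the uniform law. Lemma \ref{lem:gap} and \eqref{eq:lr} therefore give
\[
\bbP(Z_B\ge e^{2\Delta},\ \omega\le\gamma H)\le e^{-\Delta},\qquad
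\bbP(\omega\le-3\Delta)\le\bbP(Z_B<e^{-\Delta})+e^{-\Delta}\le2e^{-\Delta}.
\]
Since $|\omega|\le6H$, it follows that
\[
\bbE\omega\ge\gamma H\{\bbP(Z_B\ge e^{2\Delta})-e^{-\Delta}\}-3\Delta-12He^{-\Delta}.
\]
Comparing the two bounds on $\bbE\omega$, we obtain $\bbP(Z_B\ge e^{2\Delta})\le CC_1/C_2+o(1)$.

Now $\mathcal I(s_0)=\bbE\log(Z_B/\bar Z)$. The integrand never exceeds $D$, and $\bbE(-\log\bar Z)_+\le1$ by \eqref{eq:lr}. Fixing $C_2$ large enough, we conclude that for large $k$,
\begin{align}\label{eq:low}
\mathcal I(s_0)\le D\,\bbP(Z_B\ge e^{2\Delta})+2\Delta+1\le D/100.
\end{align}

\medskip\noindent\emph{Step 3: in model $1$, most anchors can be classified.}
Divide the anchors into $d$ fixed folds of size $h$. For each fold $t$, let $A^t$ be the data without the entries from that fold to the core. Let $Z_B^t$ and $\bar Z^t$ be the corresponding likelihood ratios.

The quotient $Z_B/Z_B^t$ is an average of likelihood ratios for the omitted entries, with weights determined by $B$ and $A^t$. As in \eqref{eq:L}, its mean given $x$ and $A^t$ is at most $e^{\mu^2hm}\le e^{\sqrt n}$. Also $\bar Z^t\ge e^{-D}Z_B^t$. By \eqref{eq:big} and Markov's inequality, with probability at least $0.9-de^{-\Delta}$ we have $\bar Z^t\ge e^{2\Delta}$ for all $t$.

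Using independent auxiliary randomness $U$, draw $(B^t,z^t)$ from the posterior of $(B,z)$ given $A^t$. By Lemma \ref{lem:gap}(ii), the probability that $\bar Z^t\ge e^{2\Delta}$ while this draw has overlap at most $\gamma H$ with $x$ is at most $e^{-\Delta}$. Let $X^t$ be the matrix $\kappa W^\top$ of the pair $(z,z^t)$. By Lemma \ref{lem:gap}(i),
\begin{align}\label{eq:inf}
\bbP(X^1,\dots,X^d\mbox{ are all informative})\ge0.9-o(1).
\end{align}

For an anchor $i$ in fold $t$, define $y_i\in\mathbb R^\kappa$ by
\[
y_i(r)=\frac{\kappa}{\mu m}\sum_{j\ {\rm core}:\ z^t_j=r}\sigma_{ij}.
\]
Given $(B,z,A^t,U)$, the summands are independent and $y_i$ has mean $X^tu_{z_i}$. We have $\mu\le\sqrt\rho$ and $\mu^2m/\kappa^2\ge n^{\eta/2}$. By Bernstein's inequality, a coordinate deviates from its mean by $1/(2\sqrt\kappa)$ or more with probability at most $2\exp(-cn^{\eta/2})$. So with probability $1-o(1)$,
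\begin{align}\label{eq:y}
\norm{y_i-X^tu_{z_i}}<1/2\quad\mbox{for every fold $t$ and every anchor $i$ in it.}
\end{align}
Since $h/d\ge n^{1/5}$, the hypergeometric Chernoff bound also shows that, with probability $1-o(1)$,
\begin{align}\label{eq:fold}
\mbox{every fold contains at least $h/(2d)$ anchors of every class.}
\end{align}

\medskip\noindent\emph{Step 4: in model $1$, much is learned about $B$.}
The matrices $X^t$ are not observed, so we enumerate their possible values. Let $\nu=(\nu^1,\dots,\nu^d)$ range over the possible values of $(X^1,\dots,X^d)$ in which every matrix is informative. There are at most $(n+1)^{d\kappa^2}=e^{o(D)}$ of them.

Fix $\nu$. By Lemma \ref{lem:prof}, at least $d/2$ classes are isolated for at least half of the matrices $\nu^t$. By a fixed rule, select a set $\mathcal A(\nu)$ of $\lceil d/4\rceil$ such classes, containing at most one from each pair $\{2r-1,2r\}$. The entries $B_{aa'}$ with $a,a'\in\mathcal A(\nu)$ are independent, and each is uniform on $g$ values. There are at least $d^2/16$ of them.

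For $a\in\mathcal A(\nu)$, define
\[
N_a=\bigcup_t\{i\mbox{ in fold }t:z_i=a\},\qquad
\hat N_a=\bigcup_t\{i\mbox{ in fold }t:\norm{y_i-\nu^tu_a}<1/2\},
\]
where both unions are over those $t$ for which $a$ is isolated for $\nu^t$. Let $\tilde B_{aa'}(\nu)$ be the average of $\sigma_{ij}/\beta$ over $N_a\times N_{a'}$, rounded to the nearest multiple of $1/g$. Define $\hat B_{aa'}(\nu)$ in the same way from $\hat N_a\times\hat N_{a'}$. An empty average is taken to be zero.

The array $\hat B(\nu)$ is a function of $(A,U)$. If \eqref{eq:y} holds and $\nu=(X^1,\dots,X^d)$, then isolation implies $\hat N_a=N_a$, and hence $\hat B(\nu)=\tilde B(\nu)$.

Condition on $B$ and on a labeling $z$ satisfying \eqref{eq:fold}. For fixed $\nu$, the sets $N_a$ are nonrandom and disjoint, and each has at least $h/4$ elements. The estimates $\tilde B_{aa'}(\nu)$ are thus independent. By Chebyshev's inequality, each is wrong with probability at most $Cg^2/(\beta h)^2\le Cn^{-\eta}$. The probability that at least half of them are wrong for some $\nu$ is at most
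\[
(n+1)^{d\kappa^2}2^{d^2}(Cn^{-\eta})^{d^2/32}=o(1).
\]

Let $\mathcal E$ be the event that, for some $\nu$, at least half of the estimates $\hat B_{aa'}(\nu)$ equal $B_{aa'}$. It is determined by $(B,A,U)$. The last display and \eqref{eq:inf}--\eqref{eq:fold} give $\bbP(\mathcal E)\ge3/4$. If $B$ is replaced by a copy independent of $(A,U)$, the probability of $\mathcal E$ is at most
\[
e^{o(D)}2^{d^2}g^{-d^2/32}=e^{-D/8+o(D)}.
\]
The data processing inequality yields
\begin{align}\label{eq:high}
\mathcal I(1)=I(B;A,U)\ge\tfrac34\{D/8-o(D)\}-\log2\ge D/12.
\end{align}

\medskip\noindent\emph{Step 5: from information to regret.}
By \eqref{eq:low} and \eqref{eq:high}, there is $s\in(s_0,1)$ with $\mathcal I'(s)\ge D\sqrt H/(14C_2)$. In model $s$, \eqref{eq:der} gives $\bbE\norm{p^B-\bar p}^2\ge c\rho D\sqrt H$. By orthogonality of conditional expectations, every estimator satisfies
\begin{align*}
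\bbE\norm{\hat\theta-\theta}^2&\ge\bbE\norm{\bbE(\theta\mid A)-\theta}^2\\
&=\bbE\norm{p^B-\theta}^2+\bbE\norm{p^B-\bar p}^2-\bbE\norm{\bbE(\theta\mid A)-\bar p}^2.
\end{align*}
By \eqref{eq:loo} and \eqref{eq:xi}, the last term is at most $C\rho\sum_e\xi_e^4=o(\rho\sqrt n)$.

It remains to compare $p^B$ with the oracle. The rule $p^B$ is equivariant under permutations that preserve the three groups, and we make it fully equivariant by estimating the groups. All row sums of $x$ vanish, so the expected out-degree of a node is $n\rho$ times the constant of its group. To predict the entry $e$, assign each node to the group whose expected out-degree is nearest to its out-degree in $A_{-e}$. If the estimated groups have the correct sizes, apply $p^B$ with these groups. Otherwise output $\rho/2$.

This is an equivariant link predictor. By Bernstein's inequality, it coincides with $p^B$ outside an event of probability at most $2ne^{-cn\rho}$. Since $n\rho\ge n^\epsilon$, we obtain $\bbE R^*(\theta)\le\bbE\norm{p^B-\theta}^2+o(\rho)$. Therefore
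\[
\sup_{\theta\in\Theta_k(\rho)}\{R(\hat\theta,\theta)-R^*(\theta)\}\ge c\rho D\sqrt H-o(\rho\sqrt n),
\]
and the theorem follows from \eqref{eq:scales}.
\end{proof}

\section{Discussion}

We have identified the cost of not knowing the parameters of a stochastic block model, and shown that a simple hierarchical prior pays no more than a constant multiple of it. The minimax risk is the sum of a parametric term and a clustering term. Until it saturates, the minimax regret is the product of the parametric complexity $k^2\log n$ and the square root of the clustering complexity $n\log k$.

Lemma \ref{lem:main} uses no block structure. It applies to any model with conditionally independent edges and probabilities in $J$ for which analogues of Lemmas \ref{lem:dom} and \ref{lem:contr} are available. In particular, the proof of Theorem \ref{thm:upper} carries over to undirected networks by indexing the entries with unordered pairs.

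Several questions remain. Our lower bound requires $k\ge k_0$ and polynomially growing degrees, so the exact regret for two communities or for bounded degrees is not determined here. The prior uses the interval $J$, and we do not know whether the untruncated uniform prior has the same regret. Finally, the results concern the exact posterior and make no claim about the time needed to compute it.

\end{document}
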